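\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ifull}{I_{\mathrm{full}}}
\allowdisplaybreaks

\title{Exact Recovery in the Hypergraph SBM\\ from a Censored Similarity Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matrix $W$ of a hypergraph counts the hyperedges through each pair of vertices. In the hypergraph stochastic block model with logarithmic degree, $W$ is as informative as the hypergraph, because the hyperedges can be read off as cliques. We ask what happens when each entry of $W$ is seen only with probability $\rho$. The hypergraph can then no longer be reconstructed, yet the surviving entries remain dependent.

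We determine the sharp threshold for exact community recovery, and attain it in polynomial time, for every hyperedge size $d\ge3$, every fixed $\rho\in(0,1)$, and degrees of order $n^\delta\log n$ with $0\le\delta<1$. The threshold is governed by a canonical decomposition of the random graph $G(d,\rho)$ into \emph{rigid pieces}, which at logarithmic degree are its blocks. For $d\ge4$ it is a staircase in $\delta$, with a step wherever a graph on at most $d$ vertices stops being rigid. We also find the threshold of min-bisection and its semidefinite relaxation. For $d\ge4$ these are optimal exactly when $\delta\ge\frac{d-1}{d+1}$.
\end{abstract}

\section{Introduction}
Many networks are produced by interactions within groups but are recorded as counts on pairs. The standard model for community detection in such data is the \emph{hypergraph stochastic block model} (HSBM). Fix $d\ge3$, let $n$ be even, and draw $\sigma$ uniformly from the vectors in $\{\pm1\}^n$ with sum zero. Each $e\in\binom{[n]}d$ is a hyperedge of $G$ independently, with probability
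\[
p_e=\begin{cases}\alpha f_n&\text{if $\sigma$ is constant on $e$},\\ \beta f_n&\text{otherwise,}\end{cases}
\qquad\text{where } f_n=\frac{\log n}{\binom{n-1}{d-1}}.
\]
An estimator $\hat\sigma$ achieves \emph{exact recovery} if $\P(\hat\sigma=\pm\sigma)\to1$. We use the parametrization
\begin{equation}\label{eq:regime}
\beta=b\,n^{\delta},\qquad \sqrt\alpha=\sqrt\beta+a,\qquad\text{with $a,b>0$ and $\delta\in[0,1)$ fixed.}
\end{equation}
Degrees are thus of order $n^\delta\log n$, while $\Ifull:=2^{1-d}(\sqrt\alpha-\sqrt\beta)^2$ is constant. The case $\delta=0$ is the logarithmic degree regime, where the threshold for exact recovery from $G$ is $\Ifull=1$ \cite{KBG}.

The \emph{similarity matrix} $W$ has zero diagonal and entries $W_{ij}=|\{e\in G:i,j\in e\}|$. For $\delta=0$, Kim, Bandeira and Goemans \cite{KBG} found the threshold $I(d,\alpha,\beta)=1$ of min-bisection on $W$. Gaudio and Joshi \cite{GJ} attained it with a semidefinite program (SDP) and with a spectral algorithm, and suggested that it is the information-theoretic limit given $W$. Bresler, Guo and Polyanskiy \cite{BGP} then showed that $G$ can be reconstructed from $W$, so that the limit is $\Ifull=1$.

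Reconstruction relies on seeing each hyperedge as a complete clique, and so is sensitive to missing data. Gaudio and Joshi discuss aggregation and censoring as separate restrictions on the available information. We impose both.

\begin{definition}[Censored similarity matrix]
Fix $\rho\in(0,1)$. The \emph{mask} $\Omega$ is an Erd\H{o}s--R\'enyi graph $G(n,\rho)$, independent of $(\sigma,G)$. The \emph{censored similarity matrix} $Y$ has entries $Y_{ij}=\Omega_{ij}W_{ij}$.
\end{definition}

A hyperedge $e$ now leaves only its \emph{footprint} $\Omega[e]$, the subgraph of the mask induced on $e$. A constant fraction of the footprints are empty, so $G$ cannot be reconstructed. The rest are superimposed, and we are not told which edges came from the same hyperedge. This raises two questions.
\begin{center}
\emph{What is the threshold for exact recovery from the censored similarity matrix?\\ When is it enough to treat that matrix as an ordinary weighted graph and bisect it?}
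\end{center}

\subsection{Our Contributions}
Our first contribution is an explicit quantity $I_\rho$ such that exact recovery is possible in polynomial time if $I_\rho>1$ (Theorem~\ref{thm:alg}) and impossible if $I_\rho<1$ (Theorem~\ref{thm:lower}). The algorithm sees only $Y$, while the lower bound also grants the mask. Hence it does not help to know which entries are missing.

Each footprint splits canonically into \emph{rigid pieces}. A rigid graph is more likely to come from one hyperedge than from several, so it can be recognized in $Y$. We show that the way the pieces were joined cannot be exploited. For $\delta>0$ this gives the closed form
\begin{equation}\label{eq:kappa}
I_\rho=\kappa\cdot\Ifull,\qquad \kappa=\E\sum_{F}2^{|V(F)|-d},
\end{equation}
where $F$ ranges over the pieces of $G(d,\rho)$ that contain a given vertex. As $\delta$ grows, fewer graphs are rigid and $\kappa$ falls in steps. Table~\ref{tab} shows the case $d=4$.

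\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|c|}
\hline
$\delta$&Rigid graphs&$\kappa$&$\rho=0.9$\\ \hline\hline
$(0,\frac13)$&$K_2,K_4,K_3,K_4^-,C_4$&$\frac34\rho+\frac14\rho^6+\frac94\rho^5(1-\rho)+\frac32\rho^4(1-\rho)^2$&$0.951$\\ \hline
$[\frac13,\frac12)$&$K_2,K_4,K_3,K_4^-$&$\frac34\rho+\frac14\rho^6+\frac94\rho^5(1-\rho)$&$0.941$\\ \hline
$[\frac12,\frac35)$&$K_2,K_4$&$\frac34\rho+\frac14\rho^6$&$0.808$\\ \hline
$[\frac35,1)$&$K_2$&$\frac34\rho$&$0.675$\\ \hline
\end{tabular}
\caption{The fraction $\kappa$ of $\Ifull$ that survives when $d=4$. Here $K_4^-$ is $K_4$ minus an edge.}\label{tab}
\end{table}

Our second contribution is the sharp threshold of min-bisection and the SDP on $Y$ (Theorem~\ref{thm:sdp}). They are strictly suboptimal at logarithmic degree for every $d\ge3$. For $d\ge4$ they become optimal at the last step of the staircase, $\delta=\frac{d-1}{d+1}$ (Corollary~\ref{cor}).

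\paragraph{Organization.} The results are stated in Section~\ref{sec:results}. Sections~\ref{sec:alg} and~\ref{sec:lower} reduce the upper and lower bounds to a few lemmas, and Section~\ref{sec:disc} lists open problems. The remaining proofs are in the appendices.

\subsection{Further Related Work}
\paragraph{Hypergraphs from their projections.} Bresler, Guo, Polyanskiy and Yao \cite{BGPY}, extending \cite{BGP}, showed that a random hypergraph of degree $n^\delta$ can be recovered from $W$ if $\delta<\frac{d-1}{d+1}$, and cannot be even partially recovered if $\delta>\frac{d-1}{d+1}$. Our notion of rigidity extends their comparison of true and spurious cliques to arbitrary graphs. Gong, Li and Xu \cite{GLX} study detection and reconstruction of a random hypergraph from a projection with randomly deleted and inserted edges. Theirs is the observation model closest to ours, but the target is the hypergraph rather than a community structure. See also \cite{MG} for hyperedges of mixed sizes and \cite{AV} for planted cliques.

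\paragraph{Censored block models.} Sharp thresholds are known for censored graphs \cite{ABBS,DGMS} and for censored measurements on whole hyperedges \cite{ALS}. In these models the observations are independent given the labels. To our knowledge, no threshold was known for a censored similarity matrix.

\paragraph{Techniques.} The partition into pieces is an instance of the Dilworth truncation of a submodular function, and its dependence on $\delta$ is an instance of Narayanan's principal lattice of partitions \cite{Nar}. Blocks also govern subgraph counts in the clustered random graphs of \cite{BJR}. Our algorithm follows the usual scheme of a rough estimate and a local test \cite{AS}. Its analysis uses the leave-one-out construction of \cite{GJ}, which builds on \cite{AFWZ}, together with a contraction argument in the spirit of \cite{ZB}.

\subsection{Notation}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending on $d,\rho,\delta,a,b$. We write ``whp'' for ``with probability $1-o(1)$''. Norms of vectors are Euclidean unless marked otherwise, and norms of matrices are spectral. Let $A_e=\one\{e\in G\}$ and $x_S=\prod_{i\in S}x_i$. Put
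\[
q=\beta f_n,\qquad D=n^\delta\log n,\qquad\eta=n^{-\delta/2}.
\]
Then $p_e\asymp q\asymp Dn^{1-d}$, $|p_e-q|\lesssim\eta q$ and $\eta^2D=\log n$. A graph $F$ is identified with its edge set and with its adjacency matrix. The set of its non-isolated vertices is $V(F)$, and $\nu(F)=|V(F)|$.

\section{Main Results}\label{sec:results}
Define the \emph{cost} of a nonempty graph by $c(F)=\nu(F)-1-\delta$. If $\nu(F)\le d$, the expected number of hyperedges containing $V(F)$ has order
\begin{equation}\label{eq:cost}
qn^{d-\nu(F)}\asymp n^{-c(F)}\log n.
\end{equation}

\begin{definition}[Rigid graphs and pieces]
A nonempty graph $F$ is \emph{rigid} if $\sum_ic(F_i)>c(F)$ for every partition of its edges into at least two nonempty parts $F_i$. The \emph{pieces} of a graph $H$ are its maximal rigid subgraphs. We denote the set of pieces by $\cP(H)$.
\end{definition}

\begin{lemma}\label{lem:pieces}
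\begin{enumerate}
\item[(a)] The pieces partition the edges of $H$. Two pieces share at most one vertex, so each piece is an induced subgraph.
\item[(b)] Every nonempty $S\subseteq\cP(H)$ satisfies $\sum_{F\in S}c(F)\le c(\bigcup S)$.
\item[(c)] For $k\ge3$, the cycle $C_k$ is rigid iff $\delta<\frac1{k-1}$, and $K_k$ is rigid iff $\delta<\frac{k-1}{k+1}$. If $\delta=0$, the pieces are the blocks (bridges and maximal $2$-connected subgraphs). If $\delta\ge\frac{d-1}{d+1}$ and $\nu(H)\le d$, they are the single edges.
\end{enumerate}
\end{lemma}

A \emph{weight} $t$ assigns a function $t_{F,v}$ to each rigid $F$ with $\nu(F)\le d$ and each root $v\in V(F)$. This is an odd function of the labels $(x_i)_{i\in V(F)\setminus v}$, and the assignment must respect isomorphisms of rooted graphs. Let $\|t\|$ be the largest absolute value that $t$ takes on $\pm1$ labels. We extend $t_{F,v}$ multilinearly to real labels and put
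\[
\phi_t(H,v,x)=\sum_{F\in\cP(H):\ v\in V(F)}t_{F,v}(x).
\]
In the expectations below, $H\sim G(d,\rho)$ has vertex set $\{0,\dots,d-1\}$, and $\xi\in\{\pm1\}^{d-1}$ is uniform and independent of $H$. We abbreviate $\phi_t=\phi_t(H,0,\xi)$. Let $w=w(\xi)$ equal $\alpha$ if $\xi=\one$ and $\beta$ otherwise, and let
\[
\Phi(t)=\E\big[w\,(1-e^{-\phi_t})\big].
\]

\begin{definition}[The threshold]\label{def:I}
If $\delta=0$, let $I_\rho=\max_t\Phi(t)$, and let $t^*$ be a maximizer. If $\delta>0$, define $I_\rho$ by \eqref{eq:kappa}, and let
\[
t^*_{F,v}(x)=\tau\sum_{S\subseteq V(F)\setminus v,\ |S|\text{ odd}}x_S,\qquad \tau=2^{1-d}\,\frac{\alpha-\beta}{\beta}.
\]
\end{definition}

The first case is a concave program of constant size. In the second, a piece votes on the label of $v$ only if its other vertices agree, and its vote is proportional to $2^{\nu(F)}$.

It is easier to count all rigid subgraphs than only the maximal ones. Define a weight $\tilde t$, by induction on the number of edges, through $t^*_{F,v}=\sum_R\tilde t_{R,v}$, where $R$ ranges over the rigid subgraphs of $F$ containing $v$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $\mathrm{clip}$ truncate each coordinate to $[-1,1]$. Finally, put
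\[
\lambda=\frac{\rho n}2\binom{n/2-2}{d-2}(\alpha-\beta)f_n\asymp\eta D=\sqrt{D\log n}.
\]

\begin{algo}[Rigid subgraph voting]\label{alg}
The input is $Y$ and the model parameters.
\begin{enumerate}
\item Let $x$ be a top eigenvector of $\Pi Y\Pi$, scaled to have norm $\sqrt n$.
\item Repeat $x\leftarrow\Pi\,\mathrm{clip}(4Yx/\lambda)$ a total of $\lceil\log_2n\rceil$ times. Call the result $\hat x$.
\item Return $\hat\sigma_v=\operatorname{sgn}T_v(\hat x)$ for each $v\in[n]$, where
\[
T_v(x)=\sum_{\substack{F\text{ rigid},\ \nu(F)\le d\\ v\in V(F)\subseteq[n]}}\tilde t_{F,v}(x)\prod_{ij\in F}Y_{ij}.
\]
\end{enumerate}
\end{algo}

Rigid graphs are connected, so whp Step 3 takes $O(nD^{d-1})$ operations. This is nearly linear when $\delta=0$. The following theorems hold for all fixed $d\ge3$ and $\rho\in(0,1)$, throughout the regime \eqref{eq:regime}.

\begin{theorem}\label{thm:alg}
If $I_\rho>1$, then Algorithm~\ref{alg} achieves exact recovery.
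\end{theorem}

\begin{theorem}\label{thm:lower}
If $I_\rho<1$, then every estimator $\hat\sigma(\Omega,Y)$ satisfies $\P(\hat\sigma=\pm\sigma)\to0$.
\end{theorem}

Min-bisection maximizes $x^\top Yx$ over balanced $x\in\{\pm1\}^n$. Its SDP relaxation maximizes $\langle Y,X\rangle$ subject to $X\succeq0$, $X_{ii}=1$ and $\langle X,\one\one^\top\rangle=0$. Both correspond to the \emph{linear weight} $\ell_{F,v}(x)=\sum_{i:\,vi\in F}x_i$. Put
\[
J_\rho=\max_{\tau\in\mathbb R}\Phi(\tau\ell)\quad\text{if }\delta=0,\qquad\qquad J_\rho=\rho(d-1)2^{2-d}\Ifull\quad\text{if }\delta>0.
\]

\begin{theorem}\label{thm:sdp}
If $J_\rho>1$, then whp $\sigma\sigma^\top$ is the unique optimum of the SDP, so min-bisection also succeeds. If $J_\rho<1$, then whp $\sigma$ is not a min-bisection, so $\sigma\sigma^\top$ is not an optimum of the SDP.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For $d\ge4$, $\kappa$ is a nonincreasing step function of $\delta\in(0,1)$. It jumps exactly where some graph on at most $d$ vertices stops being rigid.
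\item[(b)] We have $J_\rho=I_\rho$ if $\delta\ge\frac{d-1}{d+1}$, or if $d=3$ and $\delta>0$. In all other cases $J_\rho<I_\rho$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\delta=0$ our formulas connect the thresholds compared in \cite{GJ}. First, $J_1=I(d,\alpha,\beta)$. Second, the maximum of $\E[w(1-e^{-\phi})]$ over all odd functions $\phi(\xi)$ is $\Ifull$. Using the maximizer on spanning pieces, and zero on all others, gives
\[
\P\big(G(d,\rho)\text{ is $2$-connected}\big)\,\Ifull\le I_\rho\le\Ifull.
\]
So censoring is nearly free as $\rho\to1$, and also for fixed $\rho$ and large $d$. Third, $H$ has two or more edges with probability $O(\rho^2)$. Hence $I_\rho/\rho\to\frac12(\sqrt{\alpha'}-\sqrt{\beta'})^2$ as $\rho\to0$, where $\beta'=(d-1)\beta$ and $\alpha'=\beta'+(d-1)2^{2-d}(\alpha-\beta)$. This limit is the exponent of the graph SBM with the same edge marginals.
\end{remark}

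\section{Analysis of the Algorithm}\label{sec:alg}
\paragraph{A stable first estimate.} Condition on $\sigma$. For a vertex $v$, call the variables $A_e$ and $\Omega_{ij}$ \emph{inner} if their index contains $v$, and \emph{outer} otherwise. Let $\cF_v$ be generated by the outer variables. The algorithm cannot discard the inner variables, because a hyperedge through $v$ also affects entries outside row $v$. We therefore compare $\hat x$ with vectors that appear only in the analysis. A family $(x^{(v)})_{v\in[n]}$ is \emph{admissible} if each $x^{(v)}$ is $\cF_v$-measurable and
\[
x^{(v)}\in[-2,2]^n,\qquad\langle\one,x^{(v)}\rangle=0,\qquad\|x^{(v)}-\sigma\|\lesssim\sqrt{n/\log n}.
\]

\begin{lemma}\label{lem:init}
There is an admissible family such that whp, for one choice of the sign in Step 1, $\max_v\|\hat x-x^{(v)}\|=O(1)$.
\end{lemma}

\paragraph{Genuine and spurious subgraphs.} Expanding $\prod_{ij\in F}Y_{ij}$ assigns a hyperedge to every edge of $F$. The \emph{genuine} terms use a single hyperedge. By Lemma~\ref{lem:pieces}(a) and the definition of $\tilde t$,
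\begin{equation}\label{eq:split}
T_v(x)=\sum_{e\ni v}A_e\,\phi_{t^*}(\Omega[e],v,x)+R_v(x),
\end{equation}
where $R_v$ collects the \emph{spurious} terms, which use at least two hyperedges.

\begin{lemma}\label{lem:genuine}
Let $t=t_n$ be a weight with $\|t\|\lesssim\eta$ and $\liminf\Phi(t)>1$. There is $\epsilon>0$ such that, for any admissible family, whp
\[
\min_v\ \sigma_v\sum_{e\ni v}A_e\,\phi_t(\Omega[e],v,x^{(v)})\ge\epsilon\log n.
\]
\end{lemma}

Rigidity makes the spurious terms a polynomially small fraction of all terms. For $\delta>0$ their absolute values can still add up to more than the signal, so we must also show that they cancel.

\begin{lemma}\label{lem:spurious}
For any admissible family, whp $\max_v|R_v(x^{(v)})|=O(1)$. Moreover, whp $|T_v(x)-T_v(x')|\lesssim\sqrt{\log n}\,\|x-x'\|$ for all $v$ and all $x,x'\in[-2,2]^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
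Changing the sign in Step 1 only negates the output, so we may use the sign from Lemma~\ref{lem:init}. By Lemma~\ref{lem:weight}, $\|t^*\|\lesssim\eta$ and $\Phi(t^*)\to I_\rho>1$. The three lemmas above and \eqref{eq:split} then give $\min_v\sigma_vT_v(\hat x)\ge\epsilon\log n-O(\sqrt{\log n})>0$ whp.
\end{proof}

\section{Analysis of the Lower Bound}\label{sec:lower}
\paragraph{Planting two ambiguous vertices.} Fix a pair $(\Omega,\sigma)$ that is \emph{typical}. This is a pseudorandomness condition that holds whp (Definition~\ref{def:typical}), and all estimates in this section are uniform over such pairs. Let $P_\sigma$ be the law of $G$. Fix a weight $t$ and vertices $u,v$ with opposite labels. Define $Q^{uv}_\sigma$ by changing the probability of each $e$ that contains exactly one vertex $z\in\{u,v\}$ to
\[
p_e\exp\big(-\sigma_z\phi_t(\Omega[e],z,\sigma)\big).
\]
The relative entropy of this change is about $K(t)\log n$ per vertex, where
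\[
K(t)=\Phi(t)-\E[we^{-\phi_t}\phi_t].
\]

\begin{lemma}\label{lem:plant}
Suppose that $\|t\|\lesssim\eta$ and $\limsup K(t)<K_0<1$.
\begin{enumerate}
\item[(a)] Every event $\cA$ satisfies $P_\sigma(\cA)\ge n^{-2K_0}\big(Q^{uv}_\sigma(\cA)-o(1)\big)$.
\item[(b)] The average of $Q^{uv}_\sigma$ over all pairs $u,v$ with opposite labels is within total variation distance $o(1)$ of $P_\sigma$.
\end{enumerate}
\end{lemma}

\paragraph{Splitting a footprint.} For $t=t^*$, the expected numbers of labeled pieces at $u$ and $v$ are essentially unchanged when their labels are swapped. The tilted hypergraph may still reveal these labels, through the way the pieces are joined. The main step is to show that $Y$ does not.

\begin{lemma}\label{lem:swap}
Let $t=t^*$, and let $\sigma'$ be $\sigma$ with the labels of $u$ and $v$ swapped. For every $s_0>0$ there is $s_1>0$ such that, for large $n$ and every event $\cA$ determined by $Y$,
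\[
Q^{uv}_\sigma(\cA)\ge s_0\quad\Longrightarrow\quad Q^{uv}_{\sigma'}(\cA)\ge s_1.
\]
\end{lemma}

The proof never computes the likelihood of $Y$. Since $\rho<1$, every piece is itself the footprint of some potential hyperedge. Adding $e$ to $G$ therefore has the same effect on $Y$ as adding one hyperedge for each piece of $\Omega[e]$. This lets us replace the score function along a path from $Q_\sigma^{uv}$ to $Q_{\sigma'}^{uv}$ by a polynomial in independent counts. The choice of $t^*$ makes its linear part negligible, and Lemma~\ref{lem:pieces}(b) controls the rest.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:weight}, $K(t^*)\to I_\rho$. Fix $K_0\in(I_\rho,1)$. We may assume that $\hat\sigma$ is deterministic. Let $\cA_\sigma=\{\hat\sigma=\pm\sigma\}$, and suppose that the success probability is at least $4s_0>0$ for infinitely many $n$.

Draw $(\Omega,\sigma)$ from the model, and draw a uniform pair $u,v$ with opposite labels. Lemma~\ref{lem:plant}(b) gives $\E\,Q^{uv}_\sigma(\cA_\sigma)\ge3s_0$. Hence, with probability at least $s_0$, both $(\Omega,\sigma)$ and $(\Omega,\sigma')$ are typical and $Q^{uv}_\sigma(\cA_\sigma)\ge s_0$. Lemmas~\ref{lem:swap} and~\ref{lem:plant}(a) now yield
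\[
\E\,P_{\sigma'}(\cA_\sigma)\ge\tfrac12s_0s_1n^{-2K_0}.
\]
Given $(\Omega,\sigma')$, however, $\sigma$ is uniform over $n^2/4$ labelings whose events $\cA_\sigma$ are disjoint. So the left side is at most $4/n^2$, a contradiction.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}
At the level of error exponents, a censored similarity matrix tells us about a vertex exactly what its labeled rigid pieces do. Our results assume that $\rho<1$ is constant and that the parameters are known, and they leave out the boundary case $I_\rho=1$. Several questions remain.
\begin{enumerate}
\item What happens within a step? If a graph stops being rigid at $\delta_0>0$, we cover degrees of order $n^{\delta_0}\log n$, but not degrees of order $n^{\delta_0}$.
\item Can a spectral method, applied to a matrix of rigid subgraph counts, attain $I_\rho$ without a voting step?
\item If a $\rho$ fraction of the entries may be chosen in advance, which mask is best?
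\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ABBS} E.~Abbe, A.~Bandeira, A.~Bracher, A.~Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 2014.
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{AS} E.~Abbe, C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{ALS} K.~Ahn, K.~Lee, C.~Suh. Community recovery in hypergraphs. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{AV} K.~Alaluusua, B.~R.~Vinay Kumar. Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691.
\bibitem{BvH} A.~Bandeira, R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
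\bibitem{BJR} B.~Bollob\'as, S.~Janson, O.~Riordan. Sparse random graphs with clustering. \emph{Random Structures Algorithms}, 2011.
\bibitem{BGP} G.~Bresler, C.~Guo, Y.~Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. \emph{COLT}, 2024.
\bibitem{BGPY} G.~Bresler, C.~Guo, Y.~Polyanskiy, A.~Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
\bibitem{dlP} V.~de la Pe\~na. Decoupling and Khintchine's inequalities for U-statistics. \emph{Ann. Probab.}, 1992.
\bibitem{DGMS} S.~Dhara, J.~Gaudio, E.~Mossel, C.~Sandon. Spectral recovery of binary censored block models. \emph{SODA}, 2022.
\bibitem{GJ} J.~Gaudio, N.~Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. \emph{COLT}, 2023. arXiv:2208.12227.
\bibitem{GLZ} E.~Gin\'e, R.~Lata{\l}a, J.~Zinn. Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}, 2000.
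\bibitem{GLX} S.~Gong, Z.~Li, Q.~Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527.
\bibitem{HWX} B.~Hajek, Y.~Wu, J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{Jan} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms}, 1990.
\bibitem{KBG} C.~Kim, A.~Bandeira, M.~Goemans. Stochastic block model for hypergraphs: statistical limits and a semidefinite programming approach. arXiv:1807.02884.
\bibitem{LKC} J.~Lee, D.~Kim, H.~W.~Chung. Robust hypergraph clustering via convex relaxation of truncated MLE. \emph{IEEE J. Sel. Areas Inform. Theory}, 2020.
\bibitem{MG} A.~Morgan, C.~Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.
\bibitem{Nar} H.~Narayanan. The principal lattice of partitions of a submodular function. \emph{Linear Algebra Appl.}, 1991.
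\bibitem{ZB} Y.~Zhong, N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.}, 2018.
\end{thebibliography}

\appendix
\section{Preliminaries and Proofs from Section~\ref{sec:results}}
\subsection{Concentration tools}
Besides the inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, we use four known results.
\begin{enumerate}
\item[(T1)] \cite[Theorem 4]{LKC}, as quoted in \cite{GJ}. If hyperedges appear independently with probabilities at most $\mu$, and $n^{d-1}\mu\gtrsim\log n$, then whp $\|W-\E W\|\lesssim\sqrt{n^{d-1}\mu}$.
\item[(T2)] \cite{BvH}. Let a symmetric $n\times n$ matrix have independent centered entries bounded by $B$, whose variances sum to at most $V$ in each row. Then whp its norm is $O(\sqrt V+B\sqrt{\log n})$.
\item[(T3)] \cite{Jan}. Let $X=\sum_\omega z_\omega\one_\omega$, where $z_\omega\ge0$ and each $\one_\omega$ is a product of variables from one independent Bernoulli family. Let $\bar\Delta=\sum z_\omega z_{\omega'}\E[\one_\omega\one_{\omega'}]$, summed over ordered pairs that share a variable, including $\omega=\omega'$. Then $\operatorname{Var}X\le\bar\Delta$ and $\P(X\le\E X-1)\le e^{-1/(2\bar\Delta)}$. (The weighted form follows by repeating terms and rescaling.)
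\item[(T4)] \cite{GLZ}, combined with decoupling \cite{dlP}. For independent $X_i\sim\mathrm{Bern}(r_i)$, a symmetric array $h$, and $k\ge2$, the $L^k$ norm of $\sum_{i<j}h_{ij}(X_i-r_i)(X_j-r_j)$ is at most an absolute constant times
\[
k\Big(\sum_{i,j}h_{ij}^2r_ir_j\Big)^{1/2}+k^{3/2}\max_i\Big(\sum_jh_{ij}^2r_j\Big)^{1/2}+k^2\max_{i,j}|h_{ij}|.
\]
\end{enumerate}

\begin{definition}[Typical masks]\label{def:typical}
For $Z\subset[n]$ with $1\le|Z|<d$, choose a uniform tuple of $d-|Z|$ distinct new vertices. Record their labels, and the mask entries within the resulting $d$-set that have a new endpoint. The pair $(\Omega,\sigma)$ is \emph{typical} if, for every $Z$, the law of this record is within total variation distance $n^{-1/2}\log n$ of that of independent uniform signs and $\mathrm{Bern}(\rho)$ entries.
\end{definition}

Fix $\sigma$. The frequency of each record has mean within $O(1/n)$ of its target. There are $O(n)$ mask entries that affect it by $O(1/n)$, and the others affect it by $O(1/n^2)$. McDiarmid's inequality and a union bound show that $(\Omega,\sigma)$ is typical whp.

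Let $g$ be an isomorphism-invariant function of a rooted labeled graph with $|g|\lesssim\eta$. Since $\beta\eta n^{-1/2}\log n\to0$, typicality with $Z=\{v\}$ gives
\begin{equation}\label{eq:average}
\sum_{e\ni v}p_e\,g(\Omega[e],v,\sigma_v\sigma)=\big(\E[w\,g(H,0,\xi)]+o(1)\big)\log n.
\end{equation}

\subsection{Pieces and weights}
\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Among the partitions of the edges of $H$ with least total cost, take one with the most parts. Every part is rigid, since otherwise it could be refined. The parts satisfy (b), since otherwise they could be merged. Two parts with two common vertices would violate (b), because $\delta<1$.

Suppose that a rigid $R\subseteq H$ has edges in exactly the parts $F_1,\dots,F_k$, with $k\ge2$. A vertex lies in at least as many of the $F_i$ as of the $F_i\cap R$. Hence $\sum_i\nu(F_i)-\nu(\bigcup_iF_i)\ge\sum_i\nu(F_i\cap R)-\nu(R)$, and so
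\[
\sum_ic(F_i)-c\Big(\bigcup_iF_i\Big)\ge\sum_ic(F_i\cap R)-c(R)>0.
\]
This contradicts (b). Thus every rigid subgraph lies in one part, and the parts are the pieces. This proves (a) and (b).

A partition of $C_k$ into $j\ge2$ parts costs at least $k-j\delta$, with equality for the partition into single edges. Comparing with $k-1-\delta$ gives the claim for cycles. If $\delta=0$, any two edges of a $2$-connected graph lie on a common cycle, and hence in the same piece. Conversely, a graph that splits into two parts with at most one common vertex is never rigid. So the pieces are the blocks.

Finally, for $j\ge3$ we have $\binom j2(1-\delta)\le j-1-\delta$ iff $\delta\ge\frac{j-1}{j+1}$. So if $\delta\ge\frac{k-1}{k+1}$, splitting a graph on at most $k$ vertices into single edges does not raise its cost. In particular, only single edges are then rigid. At $\delta=\frac{k-1}{k+1}$, it follows that every partition of $K_k$ costs at least $\binom k2(1-\delta)=c(K_k)$. The excess cost of a nontrivial partition strictly increases as $\delta$ decreases, so $K_k$ is rigid for all smaller $\delta$.
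\end{proof}

Let $\cS(H)$ be the family of odd sets $S\subseteq[d-1]$ such that $S\cup\{0\}$ lies in the vertex set of one piece. The pieces through $0$ are otherwise disjoint, so $\kappa=2^{2-d}\,\E|\cS(H)|$.

\begin{lemma}\label{lem:weight}
The weight $t^*$ exists, $\|t^*\|\lesssim\eta$, and $\Phi(t^*)\to I_\rho$. Every weight $s$ satisfies
\begin{equation}\label{eq:balance}
\big|\E[we^{-\phi_{t^*}}\phi_s]\big|\lesssim\|s\|\,\one\{\delta>0\}.
\end{equation}
In particular, $K(t^*)\to I_\rho$.
\end{lemma}
\begin{proof}
Let $\delta=0$. The functions $\phi_t$ form a finite-dimensional space of odd functions of $\xi$. Hence $\Phi\to-\infty$ as $\phi_t\to\infty$, and the maximum is attained. Then \eqref{eq:balance} is the first-order condition.

Let $\delta>0$. We have $w=\beta+\beta\tau\sum_{S\subseteq[d-1]}\xi_S$ and $\phi_{t^*}=\tau\sum_{S\in\cS(H)}\xi_S$, with $\tau\asymp\eta$. Given $H$, the function $\phi_s$ is a combination of the $\xi_S$ with $S\in\cS(H)$. It is therefore orthogonal to $w-\beta\phi_{t^*}$. Since $we^{-\phi_{t^*}}=w-\beta\phi_{t^*}+O(1)$, this gives \eqref{eq:balance}. Also
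\[
\Phi(t^*)=\E[w\phi_{t^*}]-\tfrac12\beta\,\E\phi_{t^*}^2+O(\eta)=\tfrac12\beta\tau^2\,\E|\cS(H)|+O(\eta),
\]
and $\frac12\beta\tau^2\to2^{2-d}\Ifull$. The last claim follows from \eqref{eq:balance} with $s=t^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The family of rigid graphs shrinks as $\delta$ grows, and therefore so does $\cS(H)$ for every $H$. Suppose that $F$, with $4\le\nu(F)\le d$, stops being rigid at $\delta_0$. Take $H=F$ with $0\in V(F)$. For $\delta<\delta_0$, the family $\cS(H)$ contains all triples in $V(F)\setminus0$. If it still did at $\delta_0$, one piece would span $V(F)$, and being induced it would equal $F$. Hence $\kappa$ drops at $\delta_0$. The only smaller graph that stops being rigid is $K_3$, at $\delta=\frac12$. The graph $K_4^-$ does so at the same point: it consists of two triangles with a common edge, and $5(1-\delta)\le3-\delta$ for $\delta\ge\frac12$.

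(b) Let $\delta>0$, so that $J_\rho=2^{2-d}\,\E[\deg_H(0)]\,\Ifull$. We have $|\cS(H)|\ge\deg_H(0)$, with equality if all pieces are edges or triangles. The inequality is strict if $H=K_d$ is rigid and $d\ge4$. Now apply Lemma~\ref{lem:pieces}(c).

Let $\delta=0$, and suppose that some $\tau\ell$ maximizes $\Phi$ over all weights. The first-order condition for weights supported on $K_d$ says that $w(\xi)e^{-\tau\sum_i\xi_i}$ is even in $\xi$. Taking $\xi=\one$ gives $e^{2(d-1)\tau}=\alpha/\beta$. If $d\ge4$, taking $\xi$ with one negative entry gives $\tau=0$, a contradiction. If $d=3$, use also the first-order condition in the direction $\ell$. Graphs with $\deg_H(0)=2$ contribute zero by evenness, so those with $\deg_H(0)=1$ force $(\alpha+\beta)e^{-\tau}=2\beta e^{\tau}$. The two equations give $\alpha+\beta=2\sqrt{\alpha\beta}$, again a contradiction.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}: Analysis of the Algorithm}
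We condition on $\sigma$ throughout. By the Chernoff bound, whp all degrees in $G$ are $O(D)$. Since $\P(W_{ij}\ge L)\le(CD/n)^L$, whp all entries of $W$ are $O(1)$. Write $Y-\E Y=\rho(W-\E W)+(Y-\rho W)$. Applying (T1) to the first term, and (T2) given $W$ to the second, we get
\begin{equation}\label{eq:norm}
\|Y-\E Y\|\lesssim\sqrt D\quad\text{whp},\qquad\text{where}\qquad\E Y=\tfrac\lambda n\sigma\sigma^\top+\mu_1\one\one^\top-\mu_2\,\mathrm{Id}
\end{equation}
and $0\le\mu_1,\mu_2\lesssim D/n$.

We also use a simple cancellation. Let $x\in[-2,2]^n$ have sum zero. Expanding $(\sum_{i\ne v}x_i)^j$ shows that $x_S$ has average $O(1/n)$ over the $j$-subsets of $[n]\setminus v$, for $1\le j<d$. So if $f$ is a symmetric multilinear polynomial in $(x_i)_{i\ne v}$, of degree less than $d$ and with no constant term, then
\begin{equation}\label{eq:sym}
|f(x)|\lesssim n^{-1}\cdot(\text{sum of the absolute values of the coefficients of }f).
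\end{equation}

\subsection{Proving Lemma~\ref{lem:init}}
Call a matrix $Y'$ \emph{good} if $\|Y'-\E Y\|\le C_1\sqrt D$, for a large constant $C_1$. For good $Y'$, consider the map
\[
\Psi_{Y'}(x)=\Pi\,\mathrm{clip}(4Y'x/\lambda)\qquad\text{on}\qquad\mathcal B=\{x\perp\one:\|x-\sigma\|\le\sqrt n/2\}.
\]
For $x\perp\one$ we have $Y'x/\lambda=\sigma\langle\sigma,x\rangle/n+Mx$, where $\|M\|\lesssim(\log n)^{-1/2}$. On $\mathcal B$ we have $\langle\sigma,x\rangle\ge n/2$. Hence the clipped vector agrees with $\sigma$ outside $O(n/\log n)$ coordinates, and $\|\Psi_{Y'}(x)-\sigma\|\lesssim\sqrt{n/\log n}$.

For $x,x'\in\mathcal B$, the two clipped vectors differ only on a set $Z$ of size $O(n/\log n)$. Therefore
\[
\|\Psi_{Y'}(x)-\Psi_{Y'}(x')\|\le4\big(\sqrt{|Z|/n}+\|M\|\big)\|x-x'\|\le\tfrac12\|x-x'\|,
\]
and $\Psi_{Y'}$ has a unique fixed point $x^*(Y')\in\mathcal B$. By \eqref{eq:norm} and the Davis--Kahan theorem, whp $Y$ is good and one choice of sign puts the vector of Step 1 in $\mathcal B$. Then $\|\hat x-x^*(Y)\|\le1$.

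Let $Y^{(v)}$ be the censored similarity matrix after deleting all hyperedges through $v$. It is $\cF_v$-measurable. Put $x^{(v)}=x^*(Y^{(v)})$ if $Y^{(v)}$ is good, and $x^{(v)}=\sigma$ otherwise. This family is admissible. Whp every $Y-Y^{(v)}$ has $O(D)$ nonzero entries, each of size $O(1)$, so every $Y^{(v)}$ is good. By contraction,
\[
\|x^*(Y)-x^{(v)}\|\le2\,\|\Psi_Y(x^{(v)})-\Psi_{Y^{(v)}}(x^{(v)})\|\le\tfrac8\lambda\|(Y-Y^{(v)})x^{(v)}\|.
\]
For $i\ne v$, row $i$ of $Y-Y^{(v)}$ sums to at most $(d-1)W_{iv}$. These rows contribute $O(\sqrt D)$ to the last norm. Row $v$ contributes $\sum_{e\ni v}A_e\sum_{i\in e\setminus v}\Omega_{vi}x^{(v)}_i$. Given $\Omega$ and $\cF_v$, this has mean
\[
q\tbinom{n-2}{d-2}\sum_{i\ne v}\Omega_{vi}x_i^{(v)}+O(\eta D).
\]
With probability $1-O(n^{-2})$, this mean is $O(D\sqrt{\log n/n}+\eta D)=O(\lambda)$ by Hoeffding's inequality, and the deviation from it is $O(\lambda)$ by Bernstein's inequality. A union bound over $v$ finishes the proof.\qed

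\subsection{Proving Lemma~\ref{lem:genuine}}
Write $\phi_e(x)=\sigma_v\phi_t(\Omega[e],v,x)$ and $B(x)=q\sum_{e\ni v}\phi_e(x)$. We first show that $B(x^{(v)})=o(1)$ with probability $1-o(1/n)$. The same argument applies to $B(\sigma)$.

For deterministic $x\in[-2,2]^n$ with sum zero, \eqref{eq:sym} gives $\E B(x)=O(\eta D/n)$. An outer mask entry affects $B(x)$ by $O(\eta D/n^2)$. By McDiarmid's inequality, with probability $1-e^{-n}$ we have $|\E[B(x)\mid\cF_v]-\E B(x)|\lesssim\eta D/\sqrt n$ for all $x\in\{\pm2\}^n$. By multilinearity, this extends to all $x\in[-2,2]^n$.

Now condition on $\cF_v$, which fixes $x^{(v)}$. An inner mask entry affects $B(x^{(v)})$ by $O(\eta D/n)$. So with probability $1-n^{-2}$, it is within $O(\eta D\sqrt{\log n/n})$ of its conditional mean. All three errors are $o(1)$, because $\delta<1$.

The function $y\mapsto p_e(1-e^{-y})-qy$ has derivative $O(\eta q)$ for $|y|\lesssim\eta$. Also $|\phi_e(x)-\phi_e(\sigma)|\lesssim\eta\sum_{i\in e\setminus v}|x_i-\sigma_i|$. With \eqref{eq:average}, this shows that whp, for all $v$,
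\begin{align*}
\sum_{e\ni v}p_e\big(1-e^{-\phi_e(x^{(v)})}\big)
&=\sum_{e\ni v}p_e\big(1-e^{-\phi_e(\sigma)}\big)+o(1)+O\Big(\frac{\eta^2D}n\|x^{(v)}-\sigma\|_1\Big)\\
&=(\Phi(t)+o(1))\log n.
\end{align*}
Given $\Omega$ and $\cF_v$, the variables $A_e$ with $e\ni v$ are independent. Whenever the last display holds for $v$, Markov's inequality gives
\[
\P\Big(\sum_{e\ni v}A_e\phi_e(x^{(v)})\le\epsilon\log n\ \Big|\ \Omega,\cF_v\Big)\le n^\epsilon\prod_{e\ni v}\Big(1-p_e\big(1-e^{-\phi_e(x^{(v)})}\big)\Big)\le n^{\epsilon-\Phi(t)+o(1)}.
\]
This is $o(1/n)$ for small $\epsilon$.\qed

\subsection{Proving Lemma~\ref{lem:spurious}}
A \emph{configuration} $\omega$ at $v$ consists of a graph $F$ from the sum defining $T_v$, together with a choice of a potential hyperedge containing each edge of $F$. It is spurious if it uses at least two hyperedges. Its variables are the $\Omega_{ij}$ with $ij\in F$ and the $A_e$ of the hyperedges it uses. Let $\one_\omega$ be their product, and call $\omega$ \emph{present} if $\one_\omega=1$. Then $T_v(x)=\sum_\omega\tilde t_{F,v}(x)\one_\omega$, and $|\tilde t_{F,v}|\le C_0\eta$ on $[-2,2]^n$ for a constant $C_0$.

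The \emph{mass} of $\omega$ is the product of $p_e$ over its distinct hyperedges. Its mass \emph{given} a set $\cK$ of hyperedges omits the factors with $e\in\cK$. Choose $\gamma>0$ such that every nontrivial partition of a rigid graph $F$ with $\nu(F)\le d$ costs at least $c(F)+2\gamma$. We also require $2\gamma\le1-\delta$, and $\gamma\le\delta$ if $\delta>0$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] The configurations at $v$ have total mass $O(D)$, and the spurious ones have total mass $O(n^{\delta-\gamma})$. Each further vertex required to lie in $V(F)$ improves both bounds by a factor $1/n$.
\item[(b)] Let $|\cK|=O(1)$. Then $O(1)$ configurations use only hyperedges of $\cK$. Those using hyperedges both in and outside $\cK$ have total mass $O(n^{-\gamma})$ given $\cK$. This improves to $O(n^{-1-\gamma})$ if no hyperedge of $\cK$ contains $v$.
\end{enumerate}
\end{lemma}
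\begin{proof}
(a) There are $O(n^{\nu(F)-1})=O(n^{c(F)+\delta})$ placements of each isomorphism type of $F$. Partition the edges of $F$ according to their hyperedges. By \eqref{eq:cost}, summing over the hyperedge of a part $F_i$ contributes $O(n^{-c(F_i)}\log n)$. The claim follows from the choice of $\gamma$.

(b) The first claim is clear. For the second, let $F_0$ consist of the edges assigned to $\cK$, and partition the other edges into $F_1,F_2,\dots$ as before. There are $O(n^{c(F)-c(F_0)})$ placements, and fewer by a factor $n$ if $v\notin V(F_0)$. Rigidity gives $c(F)-\sum_{i\ge0}c(F_i)\le-2\gamma$.
\end{proof}

\paragraph{The Lipschitz bound.} Fix $i\ne v$ and a large constant $L$. Suppose that more than a suitable constant $C_L$ of the present configurations at $v$ have $i\in V(F)$. Then we can greedily list $L$ of them, each using a hyperedge not used earlier. By Lemma~\ref{lem:count}, the expected number of such lists is $O((D/n+n^{-\gamma})^L)=o(n^{-2})$.

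So whp each pair $v,i$ lies in $O(1)$ present configurations. Every present configuration at $v$ contains one of the $O(D)$ neighbors of $v$, so there are $O(D)$ in all. Thus $\nabla T_v$ has $O(D)$ nonzero coordinates, each of size $O(\eta)$. Its norm is $O(\eta\sqrt D)=O(\sqrt{\log n})$.

If $\delta=0$, the spurious configurations have mass $O(n^{-\gamma})$. The same listing argument shows that whp only $O(1)$ of them are present at each $v$, which proves the lemma in this case.

From now on let $\delta>0$, and consider only spurious configurations. Put $\bar R_v(x)=\E[R_v(x)\mid\cF_v]$. We bound $R_v(x^{(v)})$ in three steps.

\paragraph{The mean.} Let $x\in[-2,2]^n$ be deterministic with sum zero. Replacing each $p_e$ by $q$ changes $\E R_v(x)$ by $O(\eta^2n^{\delta-\gamma})=o(1)$. After this change, \eqref{eq:sym} applies and bounds the result by $O(\eta n^{\delta-\gamma-1})$. So $\E R_v(x)=o(1)$.

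\paragraph{The outer variables.} Let $\pi_\omega$ be the probability that all inner variables of $\omega$ equal one, and let $\one^{\rm out}_\omega$ be the product of its outer variables. Put $X=C_0\eta\sum_\omega\pi_\omega\one_\omega^{\rm out}$. Then $X$ and $X\pm\bar R_v(x)$ have the form required in (T3).

Fix $\omega$, and let $\cK$ be its set of outer hyperedges. Every configuration uses an inner hyperedge. So by Lemma~\ref{lem:count}(b), those using a hyperedge of $\cK$ have mass $O(n^{-1-\gamma})$ given $\cK$. Any other configuration that shares an outer variable with $\omega$ shares a mask entry, and so has two prescribed vertices. These have mass $O(n^{\delta-\gamma-2})$. Hence
\[
\bar\Delta\lesssim\eta^2\cdot n^{\delta-\gamma}\cdot n^{-1-\gamma}=n^{-1-2\gamma}.
\]
By Chebyshev's inequality, $X\le\E X+1$ with probability $1-o(1/n)$. By (T3) and a union bound, with probability $1-o(1/n)$ each of the variables $X\pm\bar R_v(x)$, $x\in\{\pm2\}^n$, is at least its mean minus $1$. Subtracting, and using multilinearity, gives $|\bar R_v(x)-\E R_v(x)|\le2$ for all $x\in[-2,2]^n$.

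\paragraph{The inner variables.} Fix $k$, and expand the $2k$-th moment of $R_v(x^{(v)})-\bar R_v(x^{(v)})$ as a sum over $2k$-tuples of configurations. Link two configurations if they share an inner variable. Conditioning on $\cF_v$ shows that a tuple with an unlinked member contributes zero. Any other tuple contributes at most $(2C_0\eta)^{2k}\,\E\prod_j\one_{\omega_j}$ in absolute value, and has at most $k$ linked components.

Reorder the tuple so that each member, except the first in its component, is linked to an earlier one. Sum the masses one member at a time, given the hyperedges of the earlier members. By Lemma~\ref{lem:count}, the first member of a component contributes $O(1+n^{\delta-\gamma})$. Any other member reuses a hyperedge or has a prescribed vertex, and contributes $O(1)$. The moment is therefore
\[
O\big(\eta^{2k}n^{(\delta-\gamma)k}\big)=O(n^{-\gamma k}).
\]
Taking $k>1/\gamma$ gives $|R_v(x^{(v)})-\bar R_v(x^{(v)})|\le1$ with probability $1-o(1/n)$. The three steps and a union bound over $v$ prove the lemma.\qed

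\section{Proofs from Section~\ref{sec:lower}: Analysis of the Lower Bound}
\subsection{Proving Lemma~\ref{lem:plant}}
Suppose that $p_e$ is changed to $p_ee^{-\phi}$ with $|\phi|\lesssim\eta$. Under the new law, the log-likelihood ratio of $A_e$ has mean $p_e(1-e^{-\phi}-\phi e^{-\phi})+O(q^2\eta^2)$ and variance $O(q\eta^2)$. By \eqref{eq:average}, $\log(dQ^{uv}_\sigma/dP_\sigma)$ has mean $(2K(t)+o(1))\log n$ and variance $O(\log n)$ under $Q_\sigma^{uv}$. So it is at most $2K_0\log n$ whp, which gives (a).

For (b), fix subsets $Z_+,Z_-$ of the two communities, each of size $m=\lceil n^{(1+K_0)/2}\rceil$. For $u\in Z_+$ and $v\in Z_-$, modify $Q^{uv}_\sigma$ by tilting only the hyperedges that meet $Z_+\cup Z_-$ in exactly one vertex. The relative entropy between the two versions is $O(\eta^2Dm/n)=o(1)$, so they are close in total variation.

The modified law has density $L_uL_v$, where the variables $L_z$, $z\in Z_+\cup Z_-$, are independent with mean one under $P_\sigma$. As in (a), $\E[L_z\one\{L_z>n^{K_0}\}]=o(1)$. The average of $L_z\one\{L_z\le n^{K_0}\}$ over $Z_\pm$ has variance at most $n^{K_0}/m=o(1)$. Hence the two independent averages $\frac1m\sum_{z\in Z_\pm}L_z$ tend to $1$ in $L^1$, and so does their product. This proves (b) for the average over $Z_+\times Z_-$. Now average over the choice of $Z_+$ and $Z_-$.\qed

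\subsection{Proving Lemma~\ref{lem:swap}}
Interpolate the hyperedge probabilities linearly, from $Q^{uv}_\sigma$ at $s=0$ to $Q^{uv}_{\sigma'}$ at $s=1$. Call them $r_e=r_e(s)$. Then $r_e\asymp q$ and $|\dot r_e|\lesssim\eta q$, and $\dot r_e=0$ unless $e$ contains exactly one of $u,v$. Let $g(s)$ be the probability of $\cA$, which we view as a set of matrices. Below, $G$ is drawn at parameter $s$, and all bounds are uniform in $s$.

\paragraph{Step 1: splitting footprints.} Write $\cP_e=\cP(\Omega[e])$. For a graph $F$ that belongs to some $\cP_e$, put
\[
N_F=|\{e'\in G:\Omega[e']=F\}|,\qquad\mu_F=\E N_F,\qquad Z_F=N_F/\mu_F-1.
\]
The $Z_F$ are independent and centered, with $\E Z_F^2\le1/\mu_F$. By Lemma~\ref{lem:pieces}(a), $F$ is an induced subgraph of $\Omega$. By typicality and $\rho<1$, a constant fraction of the $d$-sets containing $V(F)$ have footprint exactly $F$. Thus $\mu_F\asymp n^{-c(F)}\log n$ by \eqref{eq:cost}.

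We use a Bernoulli version of Mecke's formula. Expanding the product shows that $\E[\one_\cA\prod_{F\in\cP_e}N_F/\mu_F]$ is a weighted average of the probabilities
\[
\P\big(\cA\mid e_F\in G\text{ for all }F\in\cP_e\big),
\]
taken over choices of $e_F$ with $\Omega[e_F]=F$. This conditioning amounts to inserting the $e_F$ into $G$. With probability $1-O(q)$ none of them was present, and then $Y$ increases by $\sum_{F\in\cP_e}F=\Omega[e]$. Hence
\[
\E\Big[\one_\cA\Big(\prod_{F\in\cP_e}(1+Z_F)-1\Big)\Big]=\P(Y+\Omega[e]\in\cA)-\P(Y\in\cA)+O(q)=\frac{\partial\,\P(\cA)}{\partial r_e}+O(q).
\]
We have $q\sum_e|\dot r_e|\lesssim q\eta D=o(1)$, because $d\ge3$ and $\delta<1$. It follows that
\begin{equation}\label{eq:derivative}
g'(s)=\E\big[\one_\cA(U^u+U^v)\big]+o(1),\qquad U^z=\sum_{e\ni z}\dot r_e\Big(\prod_{F\in\cP_e}(1+Z_F)-1\Big).
\end{equation}

\paragraph{Step 2: orthogonal expansion.} By symmetry it suffices to study $U=U^u$ with $\sigma_u=1$. For a nonempty set $S$ of pieces, put
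\[
\theta_S=\sum_{e\ni u:\ S\subseteq\cP_e}\dot r_e,\qquad\mu_S=\prod_{F\in S}\mu_F.
\]
Then $U=\sum_{j\ge1}U_j$, where $U_j=\sum_{|S|=j}\theta_S\prod_{F\in S}Z_F$, and $\sum_S|\theta_S|\lesssim\eta D$. Every $e$ counted in $\theta_S$ contains $V(\bigcup S)$. So \eqref{eq:cost} and Lemma~\ref{lem:pieces}(b) give
\begin{equation}\label{eq:ratio}
\frac{|\theta_S|}{\mu_S}\lesssim\eta\,(\log n)^{1-|S|}\,n^{\sum_{F\in S}c(F)-c(\bigcup S)}\le\eta\,(\log n)^{1-|S|}.
\end{equation}
Consequently
\begin{equation}\label{eq:variance}
\E U_j^2\le\sum_{|S|=j}\frac{\theta_S^2}{\mu_S}\lesssim\eta D\max_{|S|=j}\frac{|\theta_S|}{\mu_S}\lesssim(\log n)^{2-j}.
\end{equation}
The terms with $j\ge3$ therefore tend to zero in $L^2$.

\paragraph{Step 3: the linear term.} If $u\notin V(F)$, the requirement $e\ni u$ improves \eqref{eq:ratio} to $|\theta_F|/\mu_F\lesssim\eta/n$. If $u,v\in V(F)$, then $\theta_F=0$.

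Suppose that $u\in V(F)$ and $v\notin V(F)$, and let $y$ be the restriction of $\sigma$ to $V(F)\setminus u$. Put $m(H,\xi)=w(\xi)e^{-\phi_{t^*}(H,0,\xi)}$. For $e$ containing $u$ but not $v$, rooted at $u$,
\[
\dot r_e=f_n\big(m(\Omega[e],-\sigma|_{e\setminus u})-m(\Omega[e],\sigma|_{e\setminus u})\big).
\]
Identify $V(F)$ with a subset of $\{0,\dots,d-1\}$ so that $u=0$. Typicality with $Z=V(F)$ shows that $\theta_F$ equals $f_n\binom{n-\nu(F)}{d-\nu(F)}$ times
\[
\E\Big[\one\{F\in\cP(H)\}\big(m(H,-\xi)-m(H,\xi)\big)\ \Big|\ H[V(F)]=F,\ \xi|_{V(F)\setminus0}=y\Big]+O\Big(\frac{\beta\eta\log n}{\sqrt n}\Big).
\]
(If $\nu(F)=d$, this holds with no error.) Let $t'$ be the weight equal to the indicator of the rooted labeled isomorphism class of $(F,-y)$, minus that of $(F,y)$. By exchangeability of the vertices $1,\dots,d-1$, the conditional expectation is a bounded multiple of $\E[m\,\phi_{t'}]$. Now \eqref{eq:balance} and $1/\beta\asymp\eta^2$ give
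\[
|\theta_F|/\mu_F\lesssim\eta\,\big(n^{-1/2}\log n+\eta\one\{\delta>0\}\big).
\]
In every case $|\theta_F|/\mu_F=o(\eta/\log n)$. By \eqref{eq:variance}, $\E U_1^2=o(1)$.

\paragraph{Step 4: the quadratic term.} The variable $U_2$ has the form in (T4), with $h_{e'e''}=\theta_S/\mu_S$ for $S=\{\Omega[e'],\Omega[e'']\}$ when these are two distinct pieces, and $h_{e'e''}=0$ otherwise. By \eqref{eq:variance}, $\sum h_{e'e''}^2r_{e'}r_{e''}=O(1)$. By \eqref{eq:ratio}, $\max|h|\lesssim1/\log n$. If $\Omega[e']=F$, then
\[
\sum_{e''}h_{e'e''}^2r_{e''}\le\max|h|\cdot\frac1{\mu_F}\sum_{F'\ne F}|\theta_{\{F,F'\}}|\lesssim\frac1{\log n}.
\]
So the $L^k$ norm of $U_2$ is at most $Ck+o(1)$ for each fixed $k\ge2$, with $C$ independent of $k$.

\paragraph{Step 5: integration.} By \eqref{eq:derivative}, Steps 2--4 and H\"older's inequality,
\[
|g'|\le2Ck\,g^{1-1/k}+o(1)\qquad\text{for each fixed }k\ge2.
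\]
Fix any $s_1>0$. While $g\ge s_1$, the choice $k=\lceil2+\log(1/g)\rceil$ takes finitely many values and satisfies $g^{-1/k}\le e$. So for large $n$ we have $|g'|\le C'g\,(3+\log(1/g))$ in this range, with $C'$ independent of $s_1$.

Put $\psi(y)=\log(3+\log(1/y))$. We have shown that $\psi(g(s))$ is $C'$-Lipschitz as long as $g\ge s_1$. Choose $s_1$ so small that $\psi(s_1)>\psi(s_0)+C'$. If $g(0)\ge s_0$, then $g$ cannot reach $s_1$ on $[0,1]$.\qed

\section{Proof of Theorem~\ref{thm:sdp}: Min-Bisection and the SDP}
If $\delta=0$, let $\tau$ maximize the strictly concave function $\tau\mapsto\Phi(\tau\ell)$. Its derivative at zero is positive, so $\tau>0$. If $\delta>0$, take $\tau$ from Definition~\ref{def:I}. In both cases $\tau\asymp\eta$. For $\delta>0$ and fixed $z$, expanding as in Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:linear}
\Phi(z\tau\ell)\to(2z-z^2)J_\rho,\qquad\E[we^{-\phi_{z\tau\ell}}\phi_{z\tau\ell}]\to2z(1-z)J_\rho.
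\end{equation}
Put $\Lambda_v=\sigma_v(Y\sigma)_v=\sigma_v\sum_{e\ni v}A_e\phi_\ell(\Omega[e],v,\sigma)$.

\paragraph{Above the threshold.} Suppose that $J_\rho>1$. Lemma~\ref{lem:genuine} with $t=\tau\ell$ and $x^{(v)}=\sigma$ gives $\min_v\Lambda_v\gtrsim\lambda$ whp. We use the dual certificate of \cite{HWX,GJ},
\[
S=\mathrm{diag}(\Lambda)+\one\one^\top-Y.
\]
It satisfies $S\sigma=0$. By \eqref{eq:norm}, whp every unit vector $y\perp\sigma$ has $y^\top Sy\ge\min_v\Lambda_v-O(\sqrt D)>0$. Every feasible $X$ satisfies $\langle Y,X\rangle=\langle Y,\sigma\sigma^\top\rangle-\langle S,X\rangle$. The last inner product is positive unless $X=\sigma\sigma^\top$.

\paragraph{Below the threshold.} Suppose that $J_\rho<1$. Take $t=z\tau\ell$ with $z>1$ close to $1$. Then $\lim K(t)<1$ and $\lim\E[we^{-\phi_t}\phi_t]<0$. For $\delta=0$ this follows from continuity and strict concavity, and for $\delta>0$ from \eqref{eq:linear}.

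Fix a typical $(\Omega,\sigma)$. By \eqref{eq:average}, under $Q^{uv}_\sigma$ each of $z\tau\Lambda_u$ and $z\tau\Lambda_v$ has mean at most $-\epsilon\log n$, for some $\epsilon>0$, and variance $O(\log n)$. Also $Y_{uv}=0$ whp. Swapping the labels of $u$ and $v$ changes $\sigma^\top Y\sigma$ by $-4(\Lambda_u+\Lambda_v+2Y_{uv})$, which is therefore positive whp. So $\sigma$ is whp not a min-bisection under any $Q_\sigma^{uv}$. By Lemma~\ref{lem:plant}(b), the same holds under $P_\sigma$.\qed

\end{document}
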